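\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{On Exact Smoothness Thresholds for the Convergence Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence lemma of Deng, Li and Li concerns finite compositions of analytic mappings and the maximum operator: near an isolated local minimum point, the $\delta$-stationary points shrink to that point as $\delta\to0$. In this work, we determine exactly how far analyticity can be weakened, on two scales of smoothness. The first scale measures the rate of approximation by analytic functions. We characterize the rates for which the lemma holds, and for these the shrinking obeys a H\"older bound. The resulting theorem covers functions that lie in no quasianalytic Carleman class on any interval. The second scale consists of all Carleman classes containing the analytic functions. Here the lemma is equivalent to the divergence of an explicit series. This condition is strictly stronger than the Denjoy--Carleman condition, so the lemma can fail for a single quasianalytic function of two variables. Finally, the same thresholds are shown to govern o-minimality, finiteness of stationary values and convergence stability.
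\end{abstract}

\section{Introduction}

Our subject is the problem
\[\mathrm{Minimize}\quad f(x),\quad x\in\Omega.\]
Here $\Omega\subseteq\R^n$ is a cube, or any compact semi-analytic set. The function $f$ is built in finitely many steps from the maximum operator and from mappings whose components belong to a class $\CC$ of smooth functions. We call such an $f$ a \emph{$\CC$-composition}. Loss functions of neural networks are typical examples.

We say that the \emph{convergence lemma holds for $\CC$} if the following is true for every such problem and every isolated local minimum point $x^*$. There is $r_1>0$ such that, for each $\varepsilon>0$ and all sufficiently small $\delta$, the $\delta$-stationary points in $B(x^*,r_1)$ lie in $B(x^*,\varepsilon)$. Deng, Li and Li \cite[Theorem 1.1]{DLL} proved this for the analytic class and disproved it for $C^\infty$. We ask where between these two classes the lemma stops being true.

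The best previous answer comes from tame geometry. For functions definable in an o-minimal structure, the lemma follows from the Kurdyka--{\L}ojasiewicz inequality \cite{Kur,BDL,BDLS}. Rates were obtained for semi-algebraic functions by Drusvyatskiy and Ioffe \cite{DI} and by Pham \cite{Pham}, who notes that his arguments extend to polynomially bounded structures. The difficulty is therefore to decide which smooth classes are tame. Rolin, Speissegger and Wilkie \cite{RSW} proved o-minimality for the quasianalytic Carleman classes $C\{M\}$ with $M_j/j!$ log-convex. Generic smooth functions also generate o-minimal structures \cite{LeGal}, but genericity is not a smoothness condition.

Our first scale measures how fast a function is approximated by analytic ones. For $K\subseteq\R^n$, put $K_r:=\{z\in\mathbb{C}^n:\operatorname{dist}(z,K)<r\}$.

\begin{definition}\label{def:rate}
A \emph{rate} is a positive nondecreasing sequence $\ell=(\ell_i)_{i\ge1}$ with $\ell_i/i\to\infty$. A real function $h$ on an open set belongs to $\A(\ell)$ if each point is the center of a closed ball $K$ on which, for some $c,C>0$,
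\[h=\sum_{i\ge1}G_i,\qquad G_i\text{ is holomorphic on }K_{c2^{-i}},\qquad \sup|G_i|\le Ce^{-c\ell_i}.\]
The rate is \emph{slow} if there is a nondecreasing sequence $\lambda_i\ge e$ with
\[s_k:=\sum_{j\ge k}2^{-j}\log\lambda_j<\infty\]
such that, for every sufficiently large $i$,
\begin{equation}\label{eq:slow}
\ell_k\le\lambda_i\log(1/s_k)\quad\text{for some }k\ge i.
\end{equation}
Otherwise the rate is \emph{fast}.
\end{definition}

Every $\A(\ell)$ lies between the analytic class and $C^\infty$. Taking $\lambda_i=\max\{e,\ell_i\}$ shows that $\ell$ is slow if $\sum_i2^{-i}\log\ell_i<\infty$. On the other hand, $s_k\ge2^{-k}$, so \eqref{eq:slow} forces $\lambda_i\ge\inf_{k\ge i}\ell_k/k$. Hence
\begin{equation}\label{eq:test}
\sum_i2^{-i}\log\inf_{k\ge i}\frac{\ell_k}{k}=\infty\quad\Longrightarrow\quad\ell\text{ is fast}.
\end{equation}
Definition \ref{def:rate} also decides the rates that pass neither test.

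\begin{theorem}[Convergence lemma]\label{thm:main}
The convergence lemma holds for $\A(\ell)$ if and only if $\ell$ is fast. More precisely:
\begin{enumerate}
\item[(i)] Let $\ell$ be fast, and let $x^*$ be an isolated local minimum point of an $\A(\ell)$-composition on $\Omega$. Then there are $r_1>0$ and $N\ge1$ such that, for all $\delta>0$, every $\delta$-stationary point $x\in B(x^*,r_1)\cap\Omega$ satisfies $\norm{x-x^*}\le\delta^{1/N}$.
\item[(ii)] If $\ell$ is slow, the lemma fails for a single function $f\in\A(\ell)$ on an interval.
\end{enumerate}
\end{theorem}

The second scale prescribes bounds on derivatives. A \emph{weight} is a sequence $M$ with $M_0=1$, $M_j\ge j!$ and $M_j^2\le M_{j-1}M_{j+1}$. The \emph{Carleman class} $C\{M\}$ consists of the smooth functions that locally satisfy $|\partial^\beta h|\le C^{|\beta|+1}M_{|\beta|}$ for some $C$ and all $\beta$. Any class that is defined by such bounds for an arbitrary positive sequence, and that contains the analytic functions, is defined by a weight \cite[2.12 and Theorem 2.15]{RS}. It need not be closed under composition \cite[Theorem 3.2]{RS}.

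\begin{theorem}[Threshold for Carleman classes]\label{thm:carleman}
The convergence lemma holds for $C\{M\}$ if and only if
\begin{equation}\label{eq:T}
\sum_{j\ge1}\frac1j\,\min_{1\le i\le j}\frac{i}{M_i^{1/i}}=\infty.
\end{equation}
More precisely:
\begin{enumerate}
\item[(i)] If \eqref{eq:T} holds, then $C\{M\}\subseteq\A(\ell)$ for some fast rate $\ell$.
\item[(ii)] Otherwise the lemma fails for a composition of two $C\{M\}$ mappings on an interval, and also for a single function $f\in C\{M\}$ on a square.
\end{enumerate}
\end{theorem}

If the minimum in \eqref{eq:T} is replaced by its last term, one gets the Denjoy--Carleman condition for quasianalyticity. The two conditions agree when $M_j/j!$ is log-convex, because $(M_j/j!)^{1/j}$ is then nondecreasing. Thus Theorem \ref{thm:main} covers both the setting of \cite{DLL} and the Carleman classes of \cite{RSW}. The next examples show that it goes strictly further, and that the Denjoy--Carleman condition is neither necessary nor sufficient.

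\begin{example}\label{ex:good}
Let $k_1=4$, $b_p=2^{2^{k_p}}$ and $k_{p+1}=b_p^{1-2^{-p}}$. Put $\ell_i=1$ for $i\le4$ and $\ell_i=b_p$ for $k_p<i\le k_{p+1}$. This rate is fast, and
\[\sigma(x):=\sum_{p\ge2}e^{-b_{p-1}}\sum_{m\ge1}2^{-m}\cos(2^{k_p}mx)\]
belongs to $\A(\ell)$. So the lemma holds for all compositions of $\sigma$, analytic mappings and the maximum operator. However, on no interval does $\sigma$ belong to a quasianalytic Carleman class.
\end{example}

\begin{example}\label{ex:bad}
Let $m_i$ be the least number of the form $2^{2^p}$, $p\ge0$, that is at least $i$, and put $M_j=m_1\cdots m_j$. Then $C\{M\}$ is quasianalytic, but \eqref{eq:T} fails.
\end{example}

The proof of Theorem \ref{thm:main} follows the smallness of a flat function from fine scales to coarse ones. Informally, $\lambda_i$ is the order of vanishing seen at scale $2^{-i}$, and $s_k$ is the distance over which the scales finer than $2^{-k}$ carry that smallness. Uniqueness theorems of this kind go back to Levinson \cite{Lev} and Beurling \cite{Beu}. Dyn'kin \cite{Dyn} described regular Carleman classes by their deviation from analyticity. Borichev \cite{Bor} observed, for weighted polynomial approximation, that an irregular weight can give uniqueness although its log-convex regularization does not. Example \ref{ex:good} is a phenomenon of the same type. To our knowledge, the exact conditions \eqref{eq:slow} and \eqref{eq:T} are new. The passage from a quasianalytic class with suitable closure properties to the lemma uses known arguments \cite{RSW,Pham}.

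For Theorem \ref{thm:carleman}(ii), we construct a lacunary series $g\in C\{M\}$ such that the functions $\Phi(x,g(x))$, with $\Phi\in C\{M\}$, include bump functions. The two thresholds also settle the range of the other conclusions of \cite{DLL}.

\begin{theorem}[Equivalent conditions]\label{thm:equiv}
Let $\CC$ be a class $\A(\ell)$ or $C\{M\}$. Each of the following is equivalent to the convergence lemma for $\CC$.
\begin{enumerate}
\item[(a)] The structure $\R_\CC$ generated by $\CC$ is o-minimal.
\item[(b)] Every $\CC$-composition on a cube takes finitely many values at its stationary points.
\item[(c)] Every isolated local minimum point of a $\CC$-composition on a cube is convergence-stable.
\end{enumerate}
\end{theorem}

Section \ref{sec:pre} collects definitions and cited results. The counterexample for slow rates comes first, in Section \ref{sec:nec}, and Section \ref{sec:proof} completes the proof of Theorem \ref{thm:main}. Theorems \ref{thm:carleman} and \ref{thm:equiv} are proved in Sections \ref{sec:carleman} and \ref{sec:stab}. Section \ref{sec:disc} lists open problems, and the appendix verifies the two examples.

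\section{Preliminaries}\label{sec:pre}

Results quoted from the literature are labeled as propositions. The letter $C$ denotes constants that may change from line to line, and $\log^+:=\max\{\log,0\}$.

\subsection*{Terminologies in optimization}

All mappings are defined on open sets, and $f$ is defined near $\Omega$. A $\CC$-composition is locally Lipschitz and has one-sided directional derivatives $f'(x;v)$. A point $x\in\Omega$ is \emph{$\delta$-stationary} if $f'(x;v)\ge-\delta\norm{v}$ for all $v$ in the tangent cone of $\Omega$ at $x$. It is \emph{stationary} if this holds with $\delta=0$. On a cube, the tangent cone consists of the feasible directions.

As in the proofs of \cite{DLL}, $x^*$ is an \emph{isolated local minimum point} if it is the unique minimum point of $f$ on some $B(x^*,r)\cap\Omega$. In our counterexamples on an interval, $x^*$ is even the only local minimum point.

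\subsection*{Holomorphic and quasianalytic functions}

We use Hadamard's three circles theorem, and the two-constants theorem for a slit disc.

\begin{proposition}[{\cite[Section 4.3]{Ran}}]\label{prop:two}
There is an absolute constant $\theta\in(0,1)$ with the following property. Let $x\in\R$, and let $F$ be holomorphic with $|F|\le1$ on $\{|z-x|<8r\}$. If $|F|\le\varepsilon\le1$ on $[x-r,x]$, then $|F|\le\varepsilon^\theta$ on $\{|z-x|\le2r\}$.
\end{proposition}

A smooth function is \emph{flat} at a point if its Taylor series there is zero. A class is \emph{quasianalytic} if all its flat germs are zero. For a weight, $M_j^{1/j}$ is nondecreasing and $M_jM_l\le M_{j+l}$.

\begin{proposition}[{Denjoy--Carleman, \cite[Theorem 1.3.8]{Hor}}]\label{prop:DC}
The class $C\{M\}$ is quasianalytic if and only if $\sum_jM_j^{-1/j}=\infty$, if and only if $\sum_jM_{j-1}/M_j=\infty$.
\end{proposition}

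\subsection*{O-minimal structures}

Let $\R_\CC$ be the expansion of the real field by all restrictions of functions in $\CC$ to compact boxes inside their domains. It is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. It is \emph{polynomially bounded} if every definable function of one variable grows at most polynomially at infinity. We use definable choice, the piecewise $C^1$ monotonicity theorem, and the decomposition of a definable set into finitely many definably path-connected components \cite{DM}.

\begin{proposition}[{\cite[Section 5]{RSW}}]\label{prop:RSW}
Let $\CC$ be a quasianalytic class of smooth functions on open subsets of the spaces $\R^n$, defined by a local condition and containing the analytic functions. Suppose that $\CC$ is closed under composition, partial derivatives and local inversion of mappings with invertible Jacobian matrix. Suppose also that $h/x_1$ extends to a member of $\CC$ whenever $h\in\CC$ vanishes on $\{x_1=0\}$. Then $\R_\CC$ is o-minimal and polynomially bounded.
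\end{proposition}

\section{Necessity of Fast Rates}\label{sec:nec}

In this section we prove Theorem \ref{thm:main}(ii). The counterexample comes from an infinite product of analytic cutoff functions.

\begin{lemma}\label{lem:cut}
There is an absolute constant $C_0\ge1$ with the following property. For odd $N\ge3$ and $R\ge\log3N$, there is a holomorphic function $\chi$ on $\{|\im\zeta|<\pi/4\}$, positive on $\R\setminus\{0\}$, with $|\chi|\le C_0$ and
\begin{align*}
|1-\chi(\zeta)|&\le C_0e^{-N}&&\text{if }|\re\zeta|\ge R+\log3N,\\
|\chi(\zeta)|&\le C_0e^{-N}\min\{1,2|\zeta|\}^N&&\text{if }|\re\zeta|\le R-\log3N.
\end{align*}
\end{lemma}

\begin{proof}
Put
\[\phi(\zeta):=(\tanh\zeta)^N\big(e^{-\cosh(\zeta-R)}+e^{-\cosh(\zeta+R)}\big),\qquad \chi(\zeta):=\int_0^\zeta\phi\Big/\int_0^\infty\phi.\]
Since $\phi$ is odd and positive on $(0,\infty)$, the function $\chi$ is even and positive on $\R\setminus\{0\}$. We have $(\tanh R)^N\ge1-2Ne^{-2R}\ge1/2$, so the denominator is at least $\frac12\int_0^1e^{-\cosh t}\,dt$.

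On the strip, $|\tanh\zeta|\le1$, and hence $|\tanh\zeta|\le2|\zeta|$ by the Schwarz lemma. Also $\re\cosh\zeta\ge e^{|\re\zeta|}/3$ there. Therefore
\[|\phi(\zeta)|\le2\min\{1,2|\zeta|\}^N\exp\Big(-\tfrac13e^{\left||\re\zeta|-R\right|}\Big).\]
Integrate along the real axis and then vertically. All three bounds follow, since $\int_{\log3N}^\infty\exp(-e^t/3)\,dt\le e^{-N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $\lambda_i$ and $s_k$ be as in Definition \ref{def:rate}. Starting from a large $i_1$, choose $i_1<i_2<\cdots$ with
\[\ell_{i_{p+1}}\le\lambda_{i_p+1}\log(1/s_{i_{p+1}}).\]
Let $N_p$ be the least odd integer that is at least $2(i_p+2)\lambda_{i_p+1}$, and put
\[w_p:=2^{-i_p},\qquad a_p:=\sum_{q\ge p}2w_q(1+\log3N_q).\]
Then $a_p\le C(s_{i_p}+i_p2^{-i_p})$ with an absolute constant $C$. Since $2^{-k}\le s_k\to0$, we get $a_p\le\sqrt{s_{i_p}}$ for all $p$ if $i_1$ is large. Moreover,
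\[\log(1/a)\le(i_p+2)\Big(1+\log^+\frac{w_p}{4a}\Big)\quad\text{for every }a>0.\]
Consequently,
\begin{equation}\label{eq:twobounds}
\ell_{i_{p+1}}\le N_p\Big(1+\log^+\frac{w_p}{4a_{p+1}}\Big),\qquad
\ell_{i_{p+1}}\le\lambda_{i_p+1}\,i_{p+1}\le N_{p+1}.
\end{equation}

Apply Lemma \ref{lem:cut} with $N=N_p$ and $R=a_{p+1}/w_p+1+\log3N_p$, and put $\chi_p(z):=\chi((z-w_{p+1})/w_p)$. On the strip $|\im z|<w_p/2$ we have $|\chi_p|\le C_0$, and
\begin{equation}\label{eq:outer}
|1-\chi_p(z)|\le C_0e^{-N_p}\quad\text{if }|\re z|\ge a_p.
\end{equation}

Now let $|\im z|<w_{p+1}/2$. If $|\re z|\ge a_{p+1}$, then \eqref{eq:twobounds} and \eqref{eq:outer} give $|1-\chi_{p+1}(z)|\le C_0e^{-\ell_{i_{p+1}}}$. Otherwise $|z-w_{p+1}|\le2a_{p+1}$, and the last bound of Lemma \ref{lem:cut} together with \eqref{eq:twobounds} gives $|\chi_p(z)|\le C_0e^{-\ell_{i_{p+1}}}$. In both cases the products $h_p:=\chi_1\cdots\chi_p$ satisfy
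\[|h_{p+1}(z)-h_p(z)|\le2C_0^{p+1}e^{-\ell_{i_{p+1}}}\le Ce^{-\ell_{i_{p+1}}/2}.\]
Thus $h:=\lim_ph_p$ belongs to $\A(\ell)$: take $G_{i_1}=h_1$, $G_{i_{p+1}}=h_{p+1}-h_p$, and all other $G_i=0$.

By \eqref{eq:outer}, $\sum_p|1-\chi_p(x)|<\infty$ for real $x\ne0$. Hence $h\ge0$, and its zeros are exactly $0,w_2,w_3,\dots$. Termwise integration shows that
\[f(x):=\int_0^xt\,h(t)\,dt\]
belongs to $\A(\ell)$. This function is strictly decreasing for $x\le0$ and strictly increasing for $x\ge0$. So $0$ is its only local minimum point on $[-1,1]$. But the stationary points $w_p$, $p\ge2$, converge to $0$, and the lemma fails.
\end{proof}

\section{Proof of the Convergence Lemma}\label{sec:proof}

We prove Theorem \ref{thm:main}(i) in three steps. First, a fast rate excludes nonzero flat germs. Second, $\A(\ell)$ has the closure properties of Proposition \ref{prop:RSW}. Third, we locate the $\delta$-stationary points by following a definable curve.

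\subsection{From Flat Functions to Slow Rates}

Slowness is unchanged when $\ell$ is multiplied by a positive constant, since $\lambda_i$ may be replaced by a fixed power of itself.

\begin{lemma}\label{lem:qa}
If $\ell$ is fast, then $\A(\ell)$ is quasianalytic.
\end{lemma}

\begin{proof}
Members of $\A(\ell)$ are smooth by Cauchy's estimates. It suffices to treat one variable. Indeed, restrictions to lines stay in the class, and the one-variable case makes the set of flat points on a segment both open and closed.

So let $h\in\A(\ell)$ be flat at $0\in\R$, with nonzero germ. We show that $\ell$ is slow. Put $r_i:=2^{-i}$ and $A:=2/\theta>2$. Dilate and, if necessary, reflect the variable, and multiply $h$ and $\ell$ by small positive constants. We may then assume that, for some $a>0$, each $G_i$ is holomorphic on $[-a,a]_{8r_i}$, that $h\not\equiv0$ on $[0,a/2]$, and that
\begin{equation}\label{eq:tail}
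\sum_{j\ge i}\sup|G_j|\le e^{-A\ell_i}\quad\text{for all }i.
\end{equation}
Let $F_i:=G_1+\dots+G_i$, so that $|F_i|\le1$. Allowing the value $\infty$ for $u$ and $m_i$, define
\[u(x):=-\log\max_{[0,x]}|h|,\qquad m_i:=-\log\max_{|z|\le r_i}|F_i|,\qquad\lambda_i:=\min\{u(r_i),\ell_i\}.\]
The sequence $\lambda_i$ is nondecreasing, and flatness gives $\lambda_i/i\to\infty$. From now on we only use indices with $r_i\le a/2$ and $\lambda_i\ge2A$. Put $s_k:=\sum_{j\ge k}r_j\log\lambda_j$. By \eqref{eq:tail},
\begin{equation}\label{eq:lm}
\lambda_i\ge\min\{m_i,\ell_i\}-1.
\end{equation}

We shall repeatedly use the following implication. If $2A\le\Lambda\le A\ell_i$ and $r_i\le x\le a/2$, then
\begin{equation}\label{eq:prop}
u(x)\ge\Lambda\quad\Longrightarrow\quad u(x+r_i)\ge\Lambda/A\ \text{ and }\ m_i\ge\Lambda/A.
\end{equation}
To prove it, note that $|F_i|\le2e^{-\Lambda}$ on $[0,x]$. Proposition \ref{prop:two} gives $|F_i|\le2e^{-2\Lambda/A}$ on the discs of radius $2r_i$ about $x$ and about $r_i$. It remains to use $|h-F_i|\le e^{-\Lambda}$ and $3e^{-2\Lambda/A}\le e^{-\Lambda/A}$.

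\emph{Step 1: bounding the tails $s_k$.} Suppose $0<x\le a/2$, $\Lambda\ge2A$ and $u(x)<\Lambda$. We claim that
\begin{equation}\label{eq:sk}
s_k\le2r_k\log(A\Lambda)+2x\log A\quad\text{for every }k.
\end{equation}
For $q\ge0$, let $\xi_q$ be the largest $y\in(0,a]$ with $u(y)\ge A^q\Lambda$. Then $\xi_q<x$. For $q\ge1$, let $j_q$ be the least index with $\lambda_{j_q}\ge A^q\Lambda$. We have $r_{j_q}\le\xi_q$ and $A^q\Lambda\le\ell_{j_q}$, so \eqref{eq:prop} yields $\xi_{q-1}\ge\xi_q+r_{j_q}$. Hence $\sum_qr_{j_q}\le x$. On the other hand,
\[\log\lambda_j\le\log(A\Lambda)+\#\{q\ge1:j_q\le j\}\log A.\]
Multiplying by $r_j$ and summing over $j\ge k$ proves \eqref{eq:sk}. Since $u(a/2)<\infty$, all $s_k$ are finite, and so $s_k\to0$.

Call an index $i$ \emph{saturated} if $m_i\ge\ell_i$. If $k-1$ is not saturated, then \eqref{eq:prop} forces $u(r_{k-1})<A\ell_{k-1}\le A\ell_k$. In that case \eqref{eq:sk} gives
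\begin{equation}\label{eq:short}
s_k\le2r_k\log(A^4\ell_k).
\end{equation}

\emph{Step 2: runs of unsaturated indices.} Put $\eta_j:=e^{-\ell_j}$, and let $j$ be unsaturated. By \eqref{eq:tail}, $F_{j+1}$ differs from both $F_j$ and $F_{j-1}$ by at most $\eta_j^2$ on $\{|z|\le r_{j-1}\}$. Since $e^{-m_j}>\eta_j$, the three circles theorem for $F_{j+1}$, with radii $r_{j+1},r_j,r_{j-1}$, gives
\[(1-\eta_j)^2e^{-2m_j}\le e^{-m_{j+1}}\max_{|z|\le r_{j-1}}|F_{j+1}|.\]
The last maximum is at most $1$. If $j-1$ is also unsaturated, it is at most $(1+\eta_j)e^{-m_{j-1}}$. Thus, if $i,\dots,k-1$ are all unsaturated,
\[m_{i+1}-m_i\le m_i+5\eta_i,\qquad m_{j+1}-m_j\le m_j-m_{j-1}+5\eta_j\quad(i<j<k).\]
For large $i$ we have $\sum_{j\ge i}5\eta_j\le1$, so all these increments are at most $m_i+1$. Using \eqref{eq:lm}, we obtain
\[m_k\le k(m_i+1)\le2k\lambda_i.\]
But \eqref{eq:prop} gives $m_k\ge\lambda_k/A$, so $m_k/k\to\infty$. Therefore every large unsaturated $i$ is followed by a first saturated index $k>i$. This index satisfies \eqref{eq:short} and $\ell_k\le m_k\le2k\lambda_i$.

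\emph{Step 3: verifying slowness.} We check \eqref{eq:slow} for the sequence $\lambda_i^3$, whose tails are $3s_k$. The finitely many omitted terms are set equal to $e$. Let $i$ be large, so that in particular $\log(1/(3s_k))\ge1$ for $k\ge i$.

If $i$ is saturated, then $\ell_i\le\lambda_i+1\le\lambda_i^3$ by \eqref{eq:lm}, and we take $k=i$. Otherwise take $k$ from Step 2. If $k\le\lambda_i$, then $\ell_k\le2\lambda_i^2\le\lambda_i^3$. If $k>\lambda_i$, then $\ell_k\le2k^2$, and \eqref{eq:short} gives $3s_k\le e^{-k/2}$. In this last case,
\[\ell_k\le2k\lambda_i\le\lambda_i^3\log(1/(3s_k)).\]
So $\ell$ is slow.
\end{proof}

\subsection{Closure Properties}

\begin{lemma}\label{lem:omin}
If $\ell$ is fast, then $\R_{\A(\ell)}$ is o-minimal and polynomially bounded.
\end{lemma}

\begin{proof}
We verify the remaining hypotheses of Proposition \ref{prop:RSW}. Call a sequence \emph{negligible} if it is $O(e^{-c\ell_i})$ for some $c>0$. Since $\ell_i/i\to\infty$, negligible sequences are $o(2^{-i})$. They stay negligible under multiplication by $C^i$ and under passage to tail sums.

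Membership of $h$ in $\A(\ell)$ means that, locally and for large $i$, there are bounded holomorphic $F_i$ on $K_{c2^{-i}}$ with $F_i\to h$ on $K$ and $\sup|F_i-F_{i-1}|$ negligible. We call the $F_i$ approximants. Note that the sets $K_r$ are convex.

\emph{Derivatives.} After halving $c$, Cauchy's estimates show that the $\partial^\beta F_i$ are approximants of $\partial^\beta h$. In particular, the derivatives of each fixed order of the $F_i$ are bounded uniformly in $i$.

\emph{Composition.} Let a mapping $g$ have approximants $\Gamma_i$ near a ball $K'$, chosen so small that $g(K')\subseteq K$. The $\Gamma_i$ are uniformly Lipschitz and are negligibly far from $g$ on $K'$. So for small $c'$ and large $i$, both $\Gamma_i$ and $\Gamma_{i-1}$ map $K'_{c'2^{-i}}$ into $K_{c2^{-i}}$. There,
\[|F_i\circ\Gamma_i-F_{i-1}\circ\Gamma_{i-1}|\le\sup|F_i-F_{i-1}|+C\sup\norm{\Gamma_i-\Gamma_{i-1}},\]
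which is negligible.

\emph{Division.} If $h$ vanishes on $\{x_1=0\}$, take $K$ centered on that hyperplane. Then the functions $\int_0^1\partial_1F_i(tz_1,z_2,\dots,z_n)\,dt$ are approximants of $h/x_1$. Off the hyperplane, use composition.

\emph{Inversion.} We may assume that $h$ is a mapping with $h(0)=0$ and $\norm{Dh-I}\le1/4$ on $K=\bar B(0,2\rho)$. Then $h(K)\supseteq K':=\bar B(0,\rho)$. For large $i$ we have $\norm{DF_i-I}\le1/2$ on $K_{c2^{-i}}$, so $F_i$ is injective with a $2$-Lipschitz holomorphic inverse $H_i$.

Let $x\in K$, and let $w\in\mathbb{C}^n$ satisfy $\norm{w-h(x)}<c2^{-i}/8$. For large $i$, the map $z\mapsto z-F_i(z)+w$ is a contraction of the ball $\norm{z-x}\le c2^{-i}/2$ into itself. Hence $H_i$ is defined on $K'_{c2^{-i}/8}$. Finally, $H_i\to h^{-1}$ on $K'$, and
\[\norm{H_i-H_{i-1}}\le2\norm{F_{i-1}\circ H_i-F_i\circ H_i}\]
is negligible.
\end{proof}

\subsection{Location of \texorpdfstring{$\delta$}{delta}-Stationary Points}

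The last step is the usual curve argument, as in \cite{Kur,DI,Pham}.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By compactness, $\Omega$ and the restriction of $f$ to a neighborhood of $\Omega$ are definable in $\R_{\A(\ell)}$. So is the relation ``$x$ is $\delta$-stationary''. We may assume that $x^*$ is not isolated in $\Omega$. For small $r>0$, the minimum of $f-f(x^*)$ on $\Omega\cap\{\norm{x-x^*}=r\}$ is then a positive definable function of $r$. By polynomial boundedness, it is at least $r^{N+1}$ for some $N\ge1$ and all small $r$.

Suppose there are points $x\ne x^*$ arbitrarily close to $x^*$ that are $\norm{x-x^*}^N$-stationary. Definable choice gives a definable curve $\gamma(r)$ of such points with $\norm{\gamma(r)-x^*}=r$. Both $\gamma$ and $f\circ\gamma$ are $C^1$ for small $r>0$. By monotonicity and l'H\^opital's rule, $\gamma'(r)$ and $(\gamma(r)-x^*)/r$ have the same limit, so $\norm{\gamma'(r)}\to1$.

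The vector $-\gamma'(r)$ lies in the tangent cone of $\Omega$ at $\gamma(r)$. Thus
\[(f\circ\gamma)'(r)=-f'(\gamma(r);-\gamma'(r))\le r^N\norm{\gamma'(r)}.\]
Integration gives $f(\gamma(r))-f(x^*)\le(1+o(1))r^{N+1}/(N+1)$, a contradiction. Hence, in some ball $B(x^*,r_1)$, every $\delta$-stationary point $x\ne x^*$ satisfies $\delta>\norm{x-x^*}^N$.
\end{proof}

\section{Proof of the Threshold for Carleman Classes}\label{sec:carleman}

\subsection{Reformulating the Condition}

Let $\omega(t):=\max_{j\ge0}\log(t^j/M_j)$ for $t>0$, and $\omega(0):=0$. This function is continuous, nonnegative and nondecreasing. The quotient $\omega(t)/\log t=\max_j(j-\log M_j/\log t)$ is nondecreasing on $(1,\infty)$ and tends to infinity. Log-convexity gives
\begin{equation}\label{eq:dual}
M_j=\sup_{t>0}t^je^{-\omega(t)}.
\end{equation}
For $i\ge1$, let $t_i$ be the least $t\ge0$ with $1+\omega(t)\le2^{-i}t$, and put $t_0:=1$.

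If some $t_i$ does not exist, then \eqref{eq:dual} gives $M_j\le e\,2^{ij}j!$ for all $j$. In that case \eqref{eq:T} holds and $C\{M\}$ is the analytic class, so Theorem \ref{thm:carleman} follows from Theorem \ref{thm:main}.

We therefore assume that all $t_i$ exist. Then $t_i=2^i(1+\omega(t_i))$, and $n_i:=\omega(t_i)/\log t_i$ is nondecreasing and tends to infinity.

\begin{lemma}\label{lem:series}
The series in \eqref{eq:T}, $\sum_i2^{-i}\log^+n_i$ and $\sum_i2^{-i}\log t_i$ converge or diverge together.
\end{lemma}

\begin{proof}
Write $\rho_j:=\min_{1\le l\le j}l/M_l^{1/l}\le1$. Let $l\le n_i$. For $t\ge t_i$ we have $t^le^{-\omega(t)}\le1$, and for $t\le t_i$ we have $\omega(t)\ge2^{-i}t-1$. So \eqref{eq:dual} gives $M_l\le e\,2^{il}l!$. Hence $\rho_j\ge2^{-i}/e$ for $j\le n_i$.

Next take $l=\lceil2^{-i}t_i\rceil\le2^{1-i}t_i$. Then \eqref{eq:dual} gives $M_l\ge(t_i/e)^l$. Hence $\rho_j\le2e\,2^{-i}$ for $j\ge t_i$. Together these bounds yield
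\[\frac1{2e}\sum_{i\ge1:\,n_i\ge j}2^{-i}\le\rho_j\le2e\sum_{i\ge1:\,t_i>j}2^{-i}.\]
Divide by $j$ and sum over $j$. Convergence of the third series implies that of the first, which implies that of the second. Finally, $n_i\ge2^{-i-1}\sqrt{t_i}$ for large $i$, so convergence of the second implies that of the third.
\end{proof}

\subsection{The Divergent Case}

\begin{proof}[Proof of Theorem \ref{thm:carleman}(i)]
Put $\ell_i:=1+\omega(t_{i-1})$. Since $t_{k-1}\ge2^{k-1}$, we have $\ell_k/k\ge n_{k-1}/3$ for $k\ge2$. So $\ell$ is a rate, and it is fast by \eqref{eq:test} and Lemma \ref{lem:series}.

Let $h\in C\{M\}$, and let $K\subsetneq K'$ be concentric closed balls in its domain. By \cite[Theorem 1.4.2]{Hor} there are cutoff functions $\varphi_j$, equal to $1$ on $K'$ and supported in a fixed compact subset of the domain, with $|\partial^\beta\varphi_j|\le(Cj)^{|\beta|}$ for $|\beta|\le j$. We have $j^lM_{j-l}\le e^jl!\,M_{j-l}\le e^jM_j$. So Leibniz's rule gives a constant $D$, independent of $j$, with
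\[|\widehat{\varphi_jh}(\xi)|\le D\min\{1,D^jM_j\norm{\xi}^{-j}\}.\]

For each large integer $t$, choose $j$ with $M_jt^{-j}=e^{-\omega(t)}$. Then $j\ge\omega(t)/\log t>n$. Let $P_t$ be the inverse Fourier transform of the restriction of $\widehat{\varphi_jh}$ to $\{\norm{\xi}\le Dt\}$. This is an entire function, and
\[|P_t(z)|\le Ct^ne^{Dt\norm{\im z}},\qquad |h-P_t|\le Ct^ne^{-\omega(t)}\ \text{ on }K'.\]
Apply Proposition \ref{prop:two} to $P_{t+1}-P_t$ on the complex lines $\zeta\mapsto x+\zeta v$, where $x$ and the unit vector $v$ are real. For all small $r$ we get
\[|P_{t+1}-P_t|\le Ct^n\exp(16Drt-\theta\omega(t))\quad\text{on }K_r.\]

Take $r=c2^{-i}$ with $c$ small and fixed. For $t\le t_i$ we have $2^{-i}t\le1+\omega(t)$, so the right side is at most $Ct^ne^{-\theta\omega(t)/2}\le Ct^{-2}e^{-\theta\omega(t)/4}$. For large $i$, the function
\[G_i:=\sum_{t_{i-1}<t\le t_i}(P_{t+1}-P_t)\]
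is therefore $O(e^{-\theta\ell_i/4})$ on $K_{c2^{-i}}$. On $K$, the sum of these $G_i$ differs from $h$ by a single $P_t$. Hence $h\in\A(\ell)$.
\end{proof}

\subsection{Lacunary Frequencies}

For the rest of this section, assume that \eqref{eq:T} fails.

\begin{lemma}\label{lem:lac}
There are positive integers $\mu_k$ and real numbers $L_k\ge e^4$, $k\ge1$, such that
\[L_{k+1}\ge L_k^2,\qquad\omega(\mu_k)\le L_k\le\mu_k\le L_{k+1},\qquad\sum_k\frac{L_k}{\mu_k}\log L_{k+1}<\infty.\]
\end{lemma}

\begin{proof}
The sequence $\tau_i:=\log(1+\omega(t_i))\le\log t_i$ is nondecreasing and unbounded. By Lemma \ref{lem:series}, $\sum_i2^{-i}\tau_{i+1}<\infty$.

Group the indices with $\tau_i>4$ according to the interval $(4^p,4^{p+1}]$ containing $\tau_i$. Let $d_1<d_2<\cdots$ be the last indices of the nonempty groups. Then $\tau_{d_{q+1}}\le4\tau_{d_q+1}$ and $\tau_{d_{q+2}}>4\tau_{d_q}$. Delete $d_q$ whenever $\tau_{d_{q+1}}<2\tau_{d_q}$. No two consecutive terms are deleted, so the remaining indices $i_1<i_2<\cdots$ satisfy
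\[2\tau_{i_k}\le\tau_{i_{k+1}}\le8\tau_{i_k+1}.\]

Put $L_k:=1+\omega(t_{i_k})$ and $\mu_k:=\lfloor\min\{t_{i_k},L_{k+1}\}\rfloor$. This minimum is at least $2L_k$, and $\mu_k$ is at least half of it. The required inequalities follow, and
\[\frac{L_k}{\mu_k}\log L_{k+1}\le16\cdot2^{-i_k}\tau_{i_k+1}+2L_{k+1}^{-1/2}\log L_{k+1}.\]
The right side is summable.
\end{proof}

Put $\kappa_k:=L_k/\mu_k\in[1/L_{k+1},1]$, and define
\[g(x):=\sum_{k\ge1}e^{-2L_k}\cos\mu_kx,\qquad W(t):=\sum_{k\ge1}\min\{\kappa_kt,L_{k+1}\}.\]
Then $|g|<1/4$, and
\begin{equation}\label{eq:W}
\int_1^\infty\frac{W(t)}{t^2}\,dt=\sum_k\kappa_k\Big(1+\log\frac{L_{k+1}}{\kappa_k}\Big)<\infty.
\end{equation}
Let $\B$ be the Banach space of real functions $h(x)=\sum_{\nu\in\mathbb{Z}}c_\nu e^{\ii\nu x}$ with $\sum_\nu|c_\nu|e^{4W(|\nu|)}<\infty$. By a classical construction of Ingham \cite{Ing}, which we recall, this space contains bump functions.

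\begin{lemma}\label{lem:bump}
For every $2\pi$-periodic open set $U\subseteq\R$, some nonnegative $h\in\B$ is positive exactly on $U$.
\end{lemma}

\begin{proof}
Put $N_p:=\lceil4W(2^{p+1})\rceil+p$. By \eqref{eq:W}, $\sum_pN_p2^{-p}<\infty$. Convolve, over all $p\ge p_0$, $N_p$ copies of the uniform probability measure on $[-e2^{-p},e2^{-p}]$. The support of the result is arbitrarily small when $p_0$ is large.

For $2^p\le|\nu|<2^{p+1}$ with $p\ge p_0$, its Fourier transform has modulus at most $e^{-N_p}\le e^{-4W(|\nu|)-p}$. So its periodization has a nonzero nonnegative density in $\B$. Cover $U$ by the positivity sets of countably many translates of such functions, each supported in $U$. Add these translates with sufficiently small positive coefficients.
\end{proof}

\subsection{Restriction to the Graph of \texorpdfstring{$g$}{g}}

The next lemma is the main step for Theorem \ref{thm:carleman}(ii). We work with series
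\[F(x,y)=\sum_{\nu\in\mathbb{Z},\,p\ge0}c_{\nu,p}e^{\ii\nu x}y^p,\]
and call the numbers $|\nu|$ that occur the frequencies of $F$. For $b\ge1$ put
\[[F]:=\sum|c_{\nu,p}|,\qquad\norm{F}_b:=\sum|c_{\nu,p}|e^{\omega(|\nu|/b)}.\]
We need three elementary facts.
\begin{itemize}
\item We have $[FG]\le[F][G]$ and $\norm{FG}_{b+b'}\le\norm{F}_b\norm{G}_{b'}$. The latter holds because $|\nu+\nu'|/(b+b')\le\max\{|\nu|/b,|\nu'|/b'\}$.
\item If all frequencies of $F$ are at most $bt$, then $\norm{F}_b\le e^{\omega(t)}[F]$.
\item If $F$ is real and $\norm{F}_b<\infty$, then $F\in C\{M\}$ on $\R\times(-1,1)$. This follows from $|\nu|^j\le b^jM_je^{\omega(|\nu|/b)}$, Cauchy's estimates in $y$, and $M_j\,l!\le M_{j+l}$.
\end{itemize}

\begin{lemma}\label{lem:trace}
We have $\norm{g}_1<\infty$. For every $h\in\B$ there is a real $\Phi$ with $\norm{\Phi}_5<\infty$ such that
\[\Phi(x,g(x))=h(x)\quad\text{for all }x\in\R.\]
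\end{lemma}

\begin{proof}
Let $g_k$ be the $k$th partial sum of $g$, with $g_0=0$ and $\mu_0=0$. By Lemma \ref{lem:lac}, $[g_k]\le1$ and
\begin{equation}\label{eq:gtail}
\norm{g-g_k}_1\le\sum_{l>k}e^{-L_l}\le2e^{-L_{k+1}}.
\end{equation}
It suffices to find, for each integer $\nu\ge0$, a series $\Phi_\nu$ with
\begin{equation}\label{eq:goal}
\Phi_\nu(x,g(x))=e^{\ii\nu x},\qquad\norm{\Phi_\nu}_5\le Ce^{4W(\nu)}.
\end{equation}
Negative $\nu$ are then handled by conjugation, and we take $\Phi=\re\sum_\nu c_\nu\Phi_\nu$.

For $\nu<\mu_1$, take $\Phi_\nu=e^{\ii\nu x}$. Now let $\mu_k\le\nu<\mu_{k+1}$ with $k\ge1$. The same choice has norm at most $e^{L_{k+1}}$. We construct a second choice of norm at most $2e^{4\kappa_k\nu}$. The better of the two satisfies \eqref{eq:goal}.

Write $\nu=m\mu_k+r$ with $m\ge1$ and $0\le r<\mu_k$. Define
\[v:=e^{2L_k}(y-g_{k-1}(x)),\qquad P_0:=e^{\ii rx},\qquad P_1:=e^{\ii(r+\mu_k)x},\qquad P_{l+1}:=2vP_l-P_{l-1}.\]
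When $y=g_k(x)$ we have $v=\cos\mu_kx$, and so $P_l=e^{\ii(r+l\mu_k)x}$. In particular, $P:=P_m$ satisfies $P(x,g_k(x))=e^{\ii\nu x}$.

The degree of $P$ in $y$ is at most $m$, and its frequencies are at most $2\mu_k+m\mu_{k-1}\le3\max\{\mu_k,m\mu_{k-1}\}$. Since $[v]\le2e^{2L_k}$, induction gives $[P]\le e^{3mL_k}$. Also $\omega(t)\le t$, because $M_j\ge j!$. Thus $\omega(m\mu_{k-1})\le mL_k$, and
\[\norm{P}_3\le e^{4mL_k}.\]

It remains to pass from $g_k$ to $g$. Put
\[Q(x,y):=\frac{P(x,y)-P(x,g_k(x))}{y-g_k(x)},\qquad\Phi_\nu:=P-(g-g_k)Q.\]
Substituting $y=g(x)$ gives exactly $\Phi_\nu(x,g(x))=P(x,g_k(x))=e^{\ii\nu x}$.

The series $Q$ arises from $P$ by replacing each $y^p$ with $\sum_{l=0}^{p-1}y^lg_k^{p-1-l}$. Hence $[Q]\le m[P]$, and the frequencies of $Q$ are at most $4m\mu_k\le4\mu_{k+1}$. So $\norm{Q}_4\le me^{3mL_k}e^{L_{k+1}}$. The last factor is canceled by \eqref{eq:gtail}:
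\[\norm{(g-g_k)Q}_5\le2me^{3mL_k}\le e^{4mL_k}.\]
Therefore $\norm{\Phi_\nu}_5\le2e^{4mL_k}\le2e^{4\kappa_k\nu}$.
\end{proof}

\subsection{The Convergent Case}

\begin{proof}[Proof of Theorem \ref{thm:carleman}(ii)]
For $p\ge1$, let $x_p$ be the midpoint of $J_p:=[2^{-p-1},2^{-p}]$. By Lemma \ref{lem:bump}, choose nonnegative $h_+,h_-\in\B$ whose positivity sets modulo $2\pi$ are $(0,1)\setminus\{x_p:p\ge1\}$ and $(-1,0)$, respectively. Scale them to have equal means. Then
\[f_1(x):=\int_0^x(h_+-h_-)\]
belongs to $\B$. By Lemma \ref{lem:trace}, it is the composition of $x\mapsto(x,g(x))$ with a function in $C\{M\}$. Its only local minimum point on $[-1/2,1/2]$ is $0$, but the stationary points $x_p$ converge to $0$. This is the first counterexample.

For the second, choose nonnegative $\psi_p\in\B$, positive exactly on the interior of $J_p$ modulo $2\pi$. Take them so small that $h:=h_++h_-+\sum_p\psi_p$ belongs to $\B$ and
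\[p\,h(x_p)\le\min\{h(2^{-p-1}),h(2^{-p})\}.\]
Take $\Phi$ from Lemma \ref{lem:trace}, and put
\[f_2(x,y):=(y-g(x))^2+\Phi(x,y)^2\quad\text{on }[-1/2,1/2]^2.\]
Then $\norm{f_2}_{10}<\infty$, so $f_2\in C\{M\}$. Its only zero on the square is $(0,g(0))$. Since $\Phi$ is Lipschitz there, $h(x)^2\le Cf_2(x,y)$.

Consider the rectangle $J_p\times[-1/2,1/2]$. On its horizontal sides $f_2\ge1/16$, and on its vertical sides $f_2\ge p^2h(x_p)^2/C$. At the interior point $(x_p,g(x_p))$ the value is $h(x_p)^2$, which is positive and tends to $0$. So for large $p$ the minimum over the rectangle is attained in its interior. These minimum points are stationary and differ from $(0,g(0))$. They converge to $(0,g(0))$ because their values tend to $0$. Hence the lemma fails for $f_2$.
\end{proof}

\section{Stationary Values and Convergence Stability}\label{sec:stab}

We recall the stability notion of \cite{DLL}, phrased for the sequences that an algorithm generates. A sequence $(x_k)_{k\ge0}$ in a cube $\Omega$ is \emph{$(\delta,\eta)$-admissible} if
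\begin{itemize}
\item each of its limit points is $\delta$-stationary and has value at most $f(x_0)$, and
\item $f\le f(x_0)+\eta$ on every segment $[x_k,x_{k+1}]$.
\end{itemize}
A stationary point $x^*$ is \emph{convergence-stable} if there are $r,\eta>0$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that all $(\delta,\eta)$-admissible sequences starting in $B(x^*,r)$ satisfy $\limsup_k\norm{x_k-x^*}<\varepsilon$.

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Suppose the convergence lemma holds for $\CC$. By Theorems \ref{thm:main} and \ref{thm:carleman}, $\CC\subseteq\A(\ell)$ for a fast rate $\ell$. So Lemma \ref{lem:omin} gives (a).

The set of stationary points is then definable, and has finitely many definably path-connected components. Let $\gamma$ be a definable path in this set. Outside finitely many parameters, $\gamma$ and $f\circ\gamma$ are differentiable and both $\pm\gamma'$ lie in the tangent cone. Stationarity gives $(f\circ\gamma)'=0$ there. Thus $f$ is constant on each component, which proves (b).

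For (c) we use the trapping argument of \cite{DLL}. Choose $r_2<r_1$ and $\eta>0$ such that $f\ge f(x^*)+3\eta$ on $\Omega\cap\{\norm{x-x^*}=r_2\}$. Choose $r<r_2$ such that $f\le f(x^*)+\eta$ on $\Omega\cap B(x^*,r)$. The polygonal path of a $(\delta,\eta)$-admissible sequence starting in $B(x^*,r)$ cannot meet the sphere of radius $r_2$. Its limit points are therefore $\delta$-stationary points in $B(x^*,r_1)$. Theorem \ref{thm:main}(i) gives $\limsup_k\norm{x_k-x^*}\le\delta^{1/N}$.

Conversely, suppose the lemma fails for $\CC$. Take the function $f$ of Section \ref{sec:nec} or the function $f_1$ of Section \ref{sec:carleman}. Its stationary points form a countably infinite definable set, so (a) fails. It is strictly increasing to the right of $0$, so (b) fails. A constant sequence at any of these stationary points is admissible for all $\delta$ and $\eta$, so (c) fails at $0$.
\end{proof}

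\section{Discussion and Open Problems}\label{sec:disc}

On both scales we have found a dichotomy. Either the convergence lemma holds with a H\"older bound for all compositions, or it fails without any use of the maximum operator. Two questions remain.

\begin{enumerate}
\item \emph{Activation functions of one variable.} The counterexamples of Section \ref{sec:carleman} use a function $\Phi$ of two variables. Suppose that only univariate functions from $C\{M\}$ are allowed, together with analytic mappings and the maximum operator. Condition \eqref{eq:T} is still sufficient, but we do not know whether it is necessary.

\item \emph{Effective exponents.} For maxima of polynomials, the growth exponent at an isolated minimum is bounded in terms of degree and dimension \cite{Kol}. Our proof gives no bound on $N$. Can $N$ be bounded in terms of the size of a network built from affine mappings, the maximum operator and the function $\sigma$ of Example \ref{ex:good}?
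\end{enumerate}

\appendix
\section{Verifying Examples \ref{ex:good} and \ref{ex:bad}}

\begin{enumerate}
\item \emph{The sequence $\ell$ in Example \ref{ex:good} is a fast rate.}

The numbers $\nu_p:=b_p/k_{p+1}=2^{2^{k_p-p}}$ increase to infinity, and $\ell_k/k\ge\nu_p$ for $k>k_p$. So $\ell$ is a rate.

Suppose that $(\lambda_i)$ is as in Definition \ref{def:rate}. Then $\lambda_{k_p+1}\ge\nu_p$ for large $p$. Hence, for large $p$ and $k\le k_{p+1}$,
\[s_k\ge2^{-k_{p+1}-1}\log\nu_{p+1}=2^{-p-2}\log2\ge e^{-2p}.\]
Using \eqref{eq:slow} once more, we get $\lambda_{k_p+1}\ge\inf_{q\ge p}b_q/(2q)\ge\sqrt{b_p}$. Thus $2^{-k_p-1}\log\lambda_{k_p+1}\ge\frac14\log2$ for all large $p$. This contradicts $s_1<\infty$.

\item \emph{The function $\sigma$ belongs to $\A(\ell)$, but to no quasianalytic Carleman class on any interval.}

The $p$th term of $\sigma$ is holomorphic on $|\im z|<2^{-k_p}/2$, where it is $O(e^{-b_{p-1}})=O(e^{-\ell_{k_p}})$. So $\sigma\in\A(\ell)$.

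Suppose that $\sigma\in C\{M\}$ on an open interval, and choose $x_0$ in it with $x_0/(2\pi)$ a dyadic rational. Remove the finitely many analytic terms for which $2^{k_p}x_0\notin2\pi\mathbb{Z}$. For even $j$, the $j$th derivatives at $x_0$ of all remaining cosines have the same sign. Keeping only the term with $m=j$, we get $C^{j+1}M_j\ge e^{-b_{p-1}}(2^{k_p}j/2)^j$ for all large $p$. That is,
\[M_j^{-1/j}\le Ce^{b_{p-1}/j}\,2^{-k_p}/j.\]
Sum this over the even $j\in[4\nu_{p-1},4\nu_p)$, recalling that $b_{p-1}=k_p\nu_{p-1}$. For $j<b_{p-1}$, use $e^{b_{p-1}/j}\le e^{k_p/4}\le2^{k_p/2}$. These terms contribute $O(2^{-k_p/2}\log k_p)$. The terms with $j\ge b_{p-1}$ contribute $O(2^{-k_p}\log\nu_p)=O(2^{-p})$. Since $M_j^{-1/j}$ is nonincreasing, $\sum_jM_j^{-1/j}<\infty$. By Proposition \ref{prop:DC}, $C\{M\}$ is not quasianalytic.

\item \emph{The class in Example \ref{ex:bad} is quasianalytic, but \eqref{eq:T} fails.}

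The numbers $m_i\ge i$ are nondecreasing, so $M$ is a weight. Put $q_p:=2^{2^p}$. Each block $q_p<i\le q_{p+1}$ contributes at least $1/2$ to $\sum_i1/m_i$. So the class is quasianalytic by Proposition \ref{prop:DC}.

For $i=2q_p$ we have $M_i\ge q_p!\,q_p^{2q_p}\ge(q_p^3/e)^{q_p}$, and so $i/M_i^{1/i}\le4q_p^{-1/2}$. For $2q_p\le j<2q_{p+1}=2q_p^2$, the minimum in \eqref{eq:T} is therefore at most $4(j/2)^{-1/4}$. Hence the series converges.
\end{enumerate}

\end{document}
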